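# Addition Laws of Binary Classification: A Pitman–Koopman–Darmois Theorem for Decision Boundaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** For normal classes, the monomials of degree at most two make every minimum risk classifier linear. We ask which other statistical models are served in this way by finitely many features. Let the model be real analytic and not reducible to one statistic. We prove that if any finite-dimensional measurable feature map makes its Bayes rules linear, even locally, then there is a function $g(u)$, equal to $u$, $e^{au}$, $\sin au$ or the Jacobi function $\operatorname{sn}(au;q)$, such that all the functions $g(\ln (p_\theta/p_{\theta'}))$ are algebraic in finitely many statistics. Conversely, this condition makes the Bayes rules locally linear, and it places every Bayes boundary in a hyperplane of one finite-dimensional feature space. All four laws occur. A location–scale family on $\mathbb R^d$, $d\ge2$, satisfies the condition exactly when its density is the exponential or a power of an algebraic function.

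**Key words.** minimum risk classification, likelihood ratio, decision boundary, finite-dimensional kernel, exponential family, algebraic addition theorem

## 1. Finding Feature Spaces

A finite-dimensional kernel machine applies a linear rule to a fixed list of features. So does a linear classifier placed on top of a learned representation. No training method can reach the minimum risk unless the Bayes rule is among these linear rules.

Reeves [21] starts from the quadratic decision boundaries of normal classes. She argues that the same geometry governs arbitrary densities, so that an expansion in a fixed kernel, such as $(s^Tx+1)^2$, always represents the minimum risk classifier. Bayes boundaries need not be quadrics, so this fails as stated. It does raise a precise question. *Which statistical models have a finite list of features in which all their Bayes boundaries are hyperplane sections?*

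Some examples are classical. Exponential families have the property. So do the Pearson type II and VII families studied by Cooper [8], and Amari's $\alpha$-families [2]. Negative results for finite concept classes come from lower bounds on the dimension of linear embeddings [6, 12]. We know of no earlier characterization for statistical models.

The closest precedent is the Pitman–Koopman–Darmois theorem [9, 18, 20], which derives exponential families from the existence of sufficient statistics of fixed dimension. It does not apply here. A classifier sees a single observation, and it needs only the sign of a discriminant, with new weights for each pair of classes and each prior.

We show that this weak requirement is still rigid. It forces the log-likelihood ratios to obey the addition law of a one-dimensional algebraic group: the additive group, the multiplicative group, the circle, or an elliptic curve. Exponential families belong to the first case and Student families to the second. The features are only assumed to be measurable.

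### 1.1 Outline of the Paper

Section 2 gives the definitions. Section 3 treats the direct problem, which passes from an addition law to a feature space. Sections 4–6 prepare the inverse problem. Section 4 replaces measurable features by analytic ones. Section 5 extracts a group from three families of algebraic loci. Section 6 extends the likelihood ratios from the sample space to the feature space, where Section 5 applies. Section 7 contains the main result, Theorem 7.1, and its applications. Section 8 summarizes.

### 1.2 Preliminary Remarks

We use no result of [21], and unlike that paper we let the priors vary.

Several ideas are borrowed. Section 4 follows the pattern of the regularity theory of functional equations [16], with Radon transforms supplying the gain in smoothness. Section 5 is an algebraization statement of the kind that begins with the theorem of Graf and Sauer on webs of lines [14]; see [1] for circles, and [10] for the appearance of one-dimensional groups in algebraic configurations. Its proof uses Ziegler's stabilizer argument [22] and a pencil of loci through one point, in the manner of Khovanskii [17]. The use of abstract derivations in Section 6 follows Ax [3].

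## 2. First Principles

### 2.1 Models and Bayes Rules

Let $U\subset\mathbb R^d$ and $\Theta\subset\mathbb R^k$ be connected open sets. A *model* is a family of densities $p(x;\theta)$ on $U$ that is positive and real analytic on $U\times\Theta$. Write
$$\ell(\theta,x)=\ln p(x;\theta),\qquad L_\eta(x)=\ell(\theta,x)-\ell(\theta',x),\qquad \eta=(\theta,\theta').$$
A *problem* is a point $y=(\eta,c)$, where the threshold $c$ encodes the priors and costs. Its Bayes rule chooses $\theta$ when
$$\Delta(x,y):=L_\eta(x)-c>0 .$$
Let $I=\{(x,y):\Delta(x,y)=0\}$. The symbol $\nabla$ denotes the gradient in $x$. The score in direction $v$ is $s(\theta,v,x)=\langle v,\partial_\theta\ell(\theta,x)\rangle$.

**Definition 2.1.** A model is *multidimensional* if some two of the functions $L_\eta$ have independent gradients at some point.

In the opposite case the ratios are, near a generic point, functions of one statistic $T$, and there is no rigidity. For example, every family with monotone likelihood ratio in $T$ has Bayes rules linear in $(1,T)$.

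**Lemma 2.2.** *In a multidimensional model, none of the following vanishes identically:*

1. $\nabla L_{\theta\theta'}\wedge\nabla L_{\theta'\theta''}$;
2. $\nabla s(\theta,v,\cdot)\wedge\nabla s(\theta',v',\cdot)$;
3. $\nabla L_\eta\wedge\nabla\partial_{\eta_i}L_\eta$, *for a suitable coordinate* $\eta_i$.

*By analyticity, each is nonzero on a dense open set.*

**Proof.** Every ratio is a difference of two ratios with a common second index, which gives 1. Ratios are integrals of scores, which gives 2. If 3 failed, the gradients of all scores at $\theta$ and $\theta'$ would be parallel to $\nabla L_\eta$ wherever $\nabla L_\eta\neq0$. This contradicts 2. ∎

**Definition 2.3.** A model is *locally linear with $N$ features* if there are a product of open sets $X\times Y$ meeting $I$, a measurable map $\varphi:X\to\mathbb R^N$, and vectors $w(y)$, such that for each $y\in Y$,
$$\langle w(y),\varphi(x)\rangle>0\iff\Delta(x,y)>0\qquad\text{for almost every }x\in X.$$

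Nothing is assumed about the dependence of $w$ on $y$. A minimum risk rule agrees with the Bayes rule almost everywhere off the boundary. Hence a model is locally linear whenever one feature map supports minimum risk linear rules for all its problems.

### 2.2 The Four Links

A *link* is one of the functions
$$g(u)=u,\qquad e^{au},\qquad \sin au,\qquad \operatorname{sn}(au;q)\qquad(a>0,\ 0<q<1).$$
Links are analytic on $\mathbb R$. Their addition formulas give the *addition property*: if $g(u)$ and $g(u')$ are algebraic over a field of functions containing $\mathbb R$, then so are $g(u\pm u')$ and $g(u+\text{const})$.

**Theorem 2.4 (Weierstrass; see [5, 19]).** *Let $h$ be a nonconstant real analytic germ at $0$ such that $h(u)$, $h(u')$, $h(u+u')$ are algebraically dependent. Then $h$ is algebraically dependent on a link.*

The usual complex statement lists $u$, $e^{bu}$ and $\wp_\Lambda(u)$. For real $h$, conjugation shows that $\bar b/b$ is rational, so $b$ is real or imaginary. It also shows that $\Lambda$ is commensurable with $\bar\Lambda$. Thus $\Lambda$ contains a rectangular lattice, which is the period lattice of some $\operatorname{sn}(au;q)$.

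### 2.3 Linear Relations

Below, a *meromorphic germ* is a quotient of real analytic germs.

**Lemma 2.5.**

(a) *Let $h_1,h_2,\dots$ be analytic on a product $T\times X$ of connected open sets. Suppose that, for each $\tau$ in a nonempty open set, finitely many $h_i(\tau,\cdot)$ are linearly dependent. Then, for some $n$, the first $n$ are dependent for every $\tau\in T$. Moreover $\sum_{i\le n}w_i(\tau)h_i=0$ for some analytic $w\not\equiv0$.*

(b) *Let $u,u'$ be analytic germs in $(\tau,x)$ with nonzero gradients and $\nabla u\wedge\nabla u'\not\equiv0$. The fields of meromorphic germs in $(\tau,u)$ and in $(\tau,u')$ are algebraically independent over the field of germs in $\tau$.*

(c) *If a subspace of $E^n$ is stable under some derivations of the field $E$, these derivations annihilate its reduced echelon basis.*

**Proof.** (a) Dependence of the first $n$ functions means that all the determinants $\det(h_i(\tau,x_j))$ vanish. By Baire's theorem this happens on an open set for some $n$, and hence everywhere. Cramer's rule for a maximal minor that is not identically zero gives $w$.

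(b) A relation $\sum f_i(\tau,u)f_i'(\tau,u')=0$ holds for independent variables $u,u'$. Clear denominators and expand in $u'$. If the $f_i$ are linearly independent over the germs in $\tau$, every $f_i'$ vanishes. So the fields are linearly disjoint.

(c) The derivative of a basis vector lies in the subspace and has zeros in all pivot positions. ∎

## 3. The Direct Problem

The first theorem builds a feature space from an addition law.

**Theorem 3.1.** *Consider a multidimensional model.*

(a) *Let $z=(z_1,\dots,z_r)$ be algebraically independent analytic functions on $U$. Suppose that, for some link $g$, every $g(L_\eta)$ is algebraic over $\mathbb R(z)$. Then there is an $m$ such that every Bayes boundary between distinct densities lies in the zero set of a nonzero polynomial in $z$ of degree at most $m$.*

(b) *If an analytic map $\varphi:U\to\mathbb R^N$ with linearly independent components sends each such boundary into a hyperplane through the origin, then the model is locally linear.*

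**Proof.** (a) Apply Lemma 2.5(a) to the monomials $z^\mu g(L_\eta)^j$. It gives an $m$ such that each $\eta$ has a nonzero polynomial $Q(Z,W)$ of degree at most $m$ with $Q(z,g(L_\eta))=0$. Since $g(L_\eta)$ is nonconstant, we may remove all factors $W-g(c)$ from $Q$. Then $Q(z,g(c))$ is a nonzero polynomial in $z$ that vanishes where $L_\eta=c$.

(b) Near a point where $\nabla L_\eta\ne0$, the variables $y$ and $d-1$ of the $x_j$ are coordinates on $I$. Lemma 2.5(a) gives an analytic $w(y)\not\equiv0$ such that $\langle w(y),\varphi(x)\rangle$ vanishes on $I$. Write this function as $\Delta^jh$, with $j\ge1$ and $h\not\equiv0$ on $I$. Then
$$\langle\partial_c^{j-1}w(y),\varphi(x)\rangle=\Delta\, h_1,\qquad h_1=\pm j!\,h\ \text{ on } I.$$
Near a point of $I$ where $h\neq0$, one of the weights $\pm\partial_c^{j-1}w$ gives the Bayes rule. ∎

## 4. From Measurable Features to Analytic Features

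The next proposition removes all irregularity from the features.

**Proposition 4.1.** *Let a multidimensional model be locally linear with $N$ features. Then there are a ball $U'\subset U$ and algebraically independent analytic functions $z_1,\dots,z_r$ on $U'$, with $r\le N$, that have the following property. Whenever $x\in U'$ and $\nabla L_\eta(x)\ne0$, a nonzero polynomial in $z$ vanishes near $x$ on the level set of $L_\eta$ through $x$.*

The proof occupies this section. A *box* is a product $X\times Y$ of open sets meeting $I$. In a box put
$$\Gamma_y=\{x\in X:\Delta(x,y)=0\},\qquad \Gamma^x=\{y\in Y:\Delta(x,y)=0\}.$$
We always discard points whose fibre is empty; what remains is still a box. By Lemma 2.2 we may start from a box on which
$$\nabla L_\eta\wedge\nabla\partial_{\eta_i}L_\eta\neq0. \tag{4.1}$$
Thus $\partial_{\eta_i}L_\eta$ is nonconstant on every open piece of every $\Gamma_y$.

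### 4.1 Continuity

Choose a subspace $\Lambda\subset\mathbb R^N$ of least dimension $n$ for which $Y_\Lambda=\{y:w(y)\in\Lambda\}$ is nonmeagre. Shrink $Y$ so that $Y_\Lambda$ is nonmeagre in every nonempty open subset. Replace $\varphi$ by its projection on $\Lambda\cong\mathbb R^n$.

For almost every $x$ we have $\varphi(x)\ne0$, as one sees by testing a countable dense subset of $Y_\Lambda$. Almost every $x$ is also a point of approximate continuity of $\varphi$. Take the graph of $\varphi/|\varphi|$ over the points with both properties, and let $C(x)$ be the fibre over $x$ of its closure. The sets $C(x)$ are nonempty and compact, they depend upper semicontinuously on $x$, and
$$\Delta(x,y)\,\langle w(y),e\rangle\ge0\qquad(e\in C(x),\ y\in Y_\Lambda).$$
By Fort's theorem [13], an upper semicontinuous compact-valued map is continuous at each point of a residual set. Call this set $G$. Approaching a point of $G\cap\Gamma_y$ from both sides of $\Gamma_y$ gives
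$$w(y)\perp C(x)\qquad(x\in G\cap\Gamma_y,\ y\in Y_\Lambda).$$

Let $T$ be the set of $y$ for which $G\cap\Gamma_y$ is dense in $\Gamma_y$. Both projections of $I$ are submersions, so $T$ is residual by the Kuratowski–Ulam theorem.

We claim that $T\cap\Gamma^x$ is dense in $\Gamma^x$ for *every* $x$. Consider the manifold $\{(y,x'):y\in\Gamma^x,\ x'\in\Gamma_y\}$. Its projection to $x'$ is a submersion where $\partial_{\eta_i}L_\eta(x')\ne\partial_{\eta_i}L_\eta(x)$. By (4.1) this is a dense open set, so the preimage of $G$ is residual. The Kuratowski–Ulam theorem for the projection to $\Gamma^x$ proves the claim.

A lower semicontinuous field of subspaces is continuous on the relatively open set where its dimension is largest. We use this fact three times, shrinking the box each time.

1. For $y\in T$, the span of the $C(x)$ with $x\in G\cap\Gamma_y$ is lower semicontinuous on $T$. Its orthogonal complement $B_0(y)$ is therefore continuous on $T$ in a smaller box.
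2. By the claim, the span of the $B_0(y)$ with $y\in T\cap\Gamma^x$ is lower semicontinuous at every $x$. Its orthogonal complement $A(x)$ is continuous in a smaller box.
3. The orthogonal complement $B(y)$ of the span of the $A(x)$ with $x\in\Gamma_y$ is continuous in a still smaller box.

We have $A(x)\supset C(x)$ on $G$, and $B(y)\supset B_0(y)\ni w(y)$ on $T\cap Y_\Lambda$. Hence the continuous fields $A,B$ satisfy $A\ne0$ and $A(x)\perp B(y)$ on $I$. By the minimality of $\Lambda$,
$$\text{no nonzero vector is orthogonal to }B(y)\text{ for all }y\text{ in a nonempty open set.} \tag{4.2}$$

Among all continuous pairs with these properties, on all smaller boxes, choose one that maximizes $\dim A+\dim B$. The operation in item 3 and its mirror image cannot enlarge this pair. Therefore, in every smaller box,
$$\sum_{y\in\Gamma^x}B(y)=A(x)^\perp\ \text{ for some }x,\qquad \sum_{x\in\Gamma_y}A(x)=B(y)^\perp\ \text{ for some }y. \tag{4.3}$$

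### 4.2 Smoothness

We use two standard facts about the $L^2$ Sobolev spaces $H^\sigma$, $\sigma\ge0$. First, smooth functions of bounded elements of $H^\sigma_{\rm loc}$ lie in $H^\sigma_{\rm loc}$ [4, Chapter 2]. Second, the Radon transform
$$\mathcal Rh(x)=\int h(\eta,L_\eta(x))\,d\eta$$
and its adjoint map $H^\sigma_{\rm comp}$ to $H^{\sigma+1/2}_{\rm loc}$.

The second fact is a case of Hörmander's theorem [15, Theorem 4.3.2]. Suppose a canonical relation submerses onto $X$ and $Y$, and its projections to $T^*X$ and $T^*Y$ have ranks at least $\dim X+j$ and $\dim Y+j$. The theorem says that its Fourier integral operators of order at most $(2j-\dim X-\dim Y)/4$ are locally bounded on $L^2$. The operator $\mathcal R$ has phase $\lambda\Delta$ and order $(2-\dim X-\dim Y)/4$. Condition (4.1) gives $j=2$, and hence the gain of half a derivative.

Let $\Pi_A,\Pi_B$ be the orthogonal projections onto $A,B$. Suppose $\Pi_B\in H^\sigma_{\rm loc}$ on a box. By (4.3), choose $x^*$ and finitely many $y_j\in\Gamma^{x^*}$ with $\sum_jB(y_j)=A(x^*)^\perp$. Take a smooth, compactly supported $\psi\ge0$ that is positive at the $y_j$, and put $M=\mathcal R(\psi\Pi_B)$.

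The matrix $M(x)$ is continuous and positive semidefinite, and it lies in $H_{\rm loc}^{\sigma+1/2}$. Its kernel contains $A(x)$, with equality at $x^*$ and hence nearby. There $\Pi_A$ is a smooth function of $M$, namely the integral of its resolvent around a small circle about $0$. So $\Pi_A\in H^{\sigma+1/2}_{\rm loc}$ on a smaller box.

The adjoint transform gives the same implication from $A$ to $B$. Start from $\sigma=0$ and repeat finitely often. By Sobolev embedding, $A$ is of class $C^n$ on some box.

### 4.3 Analyticity

The vector fields $\xi_{jl}=(\partial_jL_\eta)\partial_l-(\partial_lL_\eta)\partial_j$ span the tangent spaces of the level sets. Take a $C^n$ frame of $A$. Let $O_j(\eta,x)$ be the span of its iterated $\xi$-derivatives of order at most $j$. Shrink the box into a product chart of the submersion $I\to Y$ on which $O_0,\dots,O_n$ have constant dimensions.

For some $j<n$ we have $O_j=O_{j+1}$, and then $O_j$ is constant along $\Gamma_y$. It contains every $A(x)$ with $x\in\Gamma_y$, and it is orthogonal to $B(y)$. By (4.3) and constancy of dimension, $O_j=B(y)^\perp$. For fixed $x$, the vectors spanning $O_j$ are analytic in $\eta$. Thus $B$ is analytic on each $\Gamma^x$.

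Choose $x^*$ and $y_j$ in this box as in Section 4.2. By (4.1) there are points $x_j\in\Gamma_{y_j}$ at which $\partial_{\eta_i}L_\eta$ differs from its value at $x^*$. The implicit function theorem gives analytic maps $y_j(x)\in\Gamma^{x_j}\cap\Gamma^x$ with $y_j(x^*)=y_j$. Hence
$$A(x)^\perp=\sum_jB(y_j(x))$$
is analytic near $x^*$.

Take an analytic section $\tilde\varphi$ of $A$ on a ball $U'$ about $x^*$, with $\tilde\varphi(x^*)\neq0$. Let $V$ be the span of its components. By (4.2), for a dense open set of $y$, some nonzero member of $V$ vanishes on $\Gamma_y\cap U'$.

Form the matrix of all iterated $\xi$-derivatives, of order zero and higher, of a basis of $V$. Where $\nabla L_\eta(x)\neq0$, its rank is below $\dim V$ exactly when a nonzero member of $V$ vanishes on the level set near $x$. Its maximal minors are analytic on $\Theta^2\times U'$ and vanish on an open set. So they vanish everywhere.

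Finally, let $z$ be a transcendence basis among the components of $\tilde\varphi$. A nonzero member of $V$ satisfies a polynomial equation over $\mathbb R[z]$ with nonzero constant term. That constant term vanishes wherever the member does. This proves Proposition 4.1. ∎

## 5. Three Families of Algebraic Loci

The log-likelihood ratios of three classes, taken cyclically, sum to zero. The next proposition shows what this implies when their level sets are algebraic. An *algebraic function* is a function algebraic over the field of rational functions of the coordinates.

**Proposition 5.1.** *Let $u_1,u_2,u_3$ be analytic germs at a point of $\mathbb R^r$, with $u_1+u_2+u_3=0$ and $\nabla u_1\wedge\nabla u_2\ne0$. Suppose $P_i(u_i(x);x)=0$, where $P_i(u;x)$ is a nonzero polynomial in $x$ with coefficients analytic in $u$. Then, for some link $g$, all three $g(u_i)$ are algebraic functions.*

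Let $E$ be the field of meromorphic germs, and let $K=\mathbb R(x)$. Let $\bar K\subset\bar E$ be their algebraic closures. Let $F_i\subset E$ consist of the meromorphic functions of $u_i$.

### 5.1 Independence of the Derivatives

Choose $P_i$ of least degree in $x$. Then some $\partial_{x_j}P_i(u_i;x)$ is nonzero. The identities $\partial_uP_i\,\partial_ju_i+\partial_{x_j}P_i=0$ show that $\partial_uP_i(u_i;x)\ne0$, and that all derivatives of $u_i$ lie in the compositum $KF_i$.

For $i\ne j$, the fields $KF_i$ and $KF_j$ are algebraically independent over $K$. To see this, take finite sets $S\subset F_i$ and $S'\subset F_j$ containing the coefficients of $P_i$ and $P_j$. Let $\alpha,\beta$ be their transcendence degrees over $\mathbb R$. The two equations give
$$\operatorname{trdeg}_K K(S)\le\alpha-1,\qquad \operatorname{trdeg}_KK(S')\le\beta-1.$$
By Lemma 2.5(b), $S\cup S'$ has transcendence degree $\alpha+\beta$ over $\mathbb R$. Some $r-2$ of the coordinates complete $u_i,u_j$ to a chart, so they are algebraically independent over $\mathbb R(S,S')$. Hence $\operatorname{trdeg}_KK(S,S')\ge\alpha+\beta-2$, which proves the independence.

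### 5.2 The Gradients Are Algebraic

Let $\hat u_i=u_i(x+t)-u_i(x)\in E[[t]]$. Fix a truncation order, and let $V_i$ be the smallest variety over $\bar K$ containing the truncated coefficient vector of $\hat u_i$. By independence, $(\hat u_i,\hat u_j)$ is a generic point of $V_i\times V_j$. Therefore
$$V_i+V_j\subset-V_l\qquad\text{for }\{i,j,l\}=\{1,2,3\}.$$
Using this twice shows that, for $i\neq j$, translation by a difference of two points of $V_j$ maps $V_i$ into itself.

Suppose a first derivative of some $u_j$ is not algebraic. An automorphism $\sigma$ of $\bar E$ over $\bar K$ moves it. Put $a=\sigma\hat u_j-\hat u_j$, a series with nonzero linear part. Translation by $a$ preserves $V_i$ for $i\ne j$. So $a$ is also a difference of two points of $V_i$, and it preserves $V_j$ as well.

This holds at every truncation order. Consequently, a polynomial over $\mathbb Q$ in the coefficients of a series that vanishes at $\hat u_i$ also vanishes at $\hat u_i+\lambda a$. This is true for positive integers $\lambda$, and hence for an indeterminate $\lambda$.

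The linear part of $a$ is proportional to at most one of the linear parts of the $\hat u_i$. After relabelling, it is proportional to neither that of $\hat u_1$ nor that of $\hat u_2$. Let $f=\hat u_i$ with $i\in\{1,2\}$. We show that $f/a$ is algebraic over $\bar E(t)$.

Number the variables so that the coefficient $f_1$ of $t_1$ in $f$ is nonzero, and let $a_1$ be the corresponding coefficient of $a$. The nonzero polynomial $P_i(u_i(x);x+t)$ in $t$ is divisible by $f$. Thus the monomials in $t$ up to its degree become linearly dependent when $f=0$ is solved for $t_1$. This dependence is the vanishing of certain minors, which are polynomials over $\mathbb Q$ in the coefficients of $f$ and in $1/f_1$. It therefore persists for $f+\lambda a$. We obtain a nonzero $Q\in\bar E[\lambda,t]$ that is divisible by $f+\lambda a$ in
$$\bar E\big[\lambda,(f_1+\lambda a_1)^{-1}\big][[t]].$$

Introduce new variables $\rho$ and $\zeta=(\zeta_1,\dots,\zeta_r)$, and substitute
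$$t=\rho\zeta,\qquad\lambda=-f(\rho\zeta)/a(\rho\zeta)\in\bar E(\zeta)[[\rho]].$$
The linear parts of $f$ and $a$ are not proportional, so $f_1+\lambda a_1$ becomes a unit and the substitution is legitimate. It sends $f+\lambda a$ to zero. Hence $Q(-f/a,t)=0$, as claimed.

It follows that $\hat u_1/\hat u_2$ is algebraic over $\bar E(t)$. The relation is a linear dependence among series with coefficients in $E$. Its coefficients may therefore be taken in $E$, and then analytic in $x$. Specializing $x$, we find that
$$\frac{u_1-u_1(x')}{u_2-u_2(x')}$$
is an algebraic function for a dense set of nearby points $x'$. Two such functions, with different values of $(u_1,u_2)(x')$, determine $u_1$ and $u_2$ rationally. So the $u_i$ and their derivatives are algebraic, a contradiction. Thus every $\nabla u_i$ is algebraic.

### 5.3 The Addition Law

The fields $\xi_{jl}=(\partial_ju_i)\partial_l-(\partial_lu_i)\partial_j$ now have algebraic coefficients, and their field of constants in $E$ is $F_i$. Consider the vectors $(c_\mu)$ over $E$, indexed by $|\mu|\le\deg P_i$, that satisfy
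$$\sum_\mu c_\mu\,\xi^\omega(x^\mu)=0\qquad\text{for every word }\omega\text{ in these fields, including the empty word.}$$
They form a $\xi$-stable subspace containing the coefficient vector of $P_i$. The entries of its reduced echelon basis are algebraic functions, and by Lemma 2.5(c) they lie in $F_i$. They cannot all be constant, since the monomials are linearly independent. So $h_i(u_i)$ is algebraic for some nonconstant $h_i$.

Move the base point so that the $h_i$ are analytic, and subtract constants so that the $u_i$ vanish there. Algebraic functions with dependent differentials are algebraically dependent. With $h(u)=h_3(-u)$, this gives an irreducible polynomial $G$ such that
$$G\big(h_1(u),h_2(u'),h(u+u')\big)=0.$$
Setting $u'=0$ leaves a nonzero relation, because $G$ is irreducible and $h_2$ is nonconstant. So $h_1$ is algebraically dependent on $h$, and likewise $h_2$. Theorem 2.4 therefore applies to $h$ and gives a link $g$ with $g(u_1)$ and $g(u_2)$ algebraic. The addition property handles $u_3$ and restores the constants. This proves Proposition 5.1. ∎

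## 6. Inside the Feature Space

The image $z(U')$ is usually a transcendental subset of $\mathbb R^r$ of high codimension, and the likelihood ratios are defined only there. Each boundary equation extends one ratio to an open set of $\mathbb R^r$. The difficulty is to prove that three such extensions still sum to zero. We do this by letting three classes coalesce.

**Proposition 6.1.** *If a multidimensional model satisfies the conclusion of Proposition 4.1, then there is a link $g$ such that every $g(L_\eta)$ is algebraic over $\mathbb R(z)$ on $U'$.*

### 6.1 Derivations That Respect a Score

Let $\tau=(\theta,v,b)$, with $v,b\in\mathbb R^k$. Choose a base point with $b=0$, $x\in U'$ and $\nabla s(\theta,v,x)\ne0$. Let $E$, $F$ and $E_0$ be the fields of meromorphic germs in $(\tau,x)$, in $(\tau,s)$ and in $\tau$. Call an abstract derivation $\delta$ of $E$ *admissible* if it kills $E_0$ and
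$$\delta f(\tau,s)=\partial_uf(\tau,s)\,\delta s\qquad\text{for every analytic germ }f(\tau,u).$$

**Lemma 6.2.** *There are admissible derivations $\delta_1,\dots,\delta_r$ for which $(\delta_jz_l)$ is the identity matrix.*

**Proof.** The vectors $(\delta z_1,\dots,\delta z_r)$ with $\delta$ admissible form a subspace of $E^r$. If $\partial$ is a partial derivative in $\tau$, the chain rule shows that $[\partial,\delta]$ is admissible, and $[\partial,\delta]z_l=\partial(\delta z_l)$. So the subspace and its annihilator are stable under $\partial$.

Suppose the subspace is proper. By Lemma 2.5(c), there are germs $a_l(x)$, independent of $\tau$ and not all zero, such that
$$\sum_l a_l\,\delta z_l=0 \tag{6.1}$$
for every admissible $\delta$. In particular, (6.1) holds for every derivation that kills $F$.

Let $E'$ be the field of germs in $(\tau,\tau',x)$, where $\tau'$ is a second copy of $\tau$. Let $F_1$, $F_2$ and $E_0'$ be the germs in $(\tau,\tau',s(\tau,x))$, in $(\tau,\tau',s(\tau',x))$ and in $(\tau,\tau')$. Equation (6.1) holds for any derivation of $E'$ that kills $F_1$: restrict it to $E$ and compose with arbitrary $E$-linear maps $E'\to E$. The same is true for $F_2$, because the $a_l$ do not depend on $\tau$.

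By Lemmas 2.2 and 2.5(b), $F_1$ and $F_2$ are algebraically independent over $E_0'$. Take a transcendence basis of $E'$ over $E_0'$ that contains bases of both. Prescribing values on this basis writes any derivation over $E_0'$ as one that kills $F_1$ plus one that kills $F_2$. So (6.1) holds for all derivations over $E_0'$. But $z$ is algebraically independent over $E_0'$, so the values $\delta z_l$ are arbitrary. Hence every $a_l=0$, a contradiction. ∎

### 6.2 Three Nearby Classes

The function
$$D(\theta,v,\varepsilon,x)=\frac{\ell(\theta+\varepsilon v,x)-\ell(\theta,x)}{\varepsilon}$$
is analytic at $\varepsilon=0$, where it equals $s$. For $\varepsilon\neq0$ its level sets are those of a log-likelihood ratio. Use $D$ as one local coordinate in $x$, and apply Lemma 2.5(a) to the monomials in $z$. This gives a nonzero polynomial $P$ in $Z=(Z_1,\dots,Z_r)$, with coefficients analytic at the base point, such that
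$$P(\theta,v,\varepsilon,D;z)=0.$$
Choose $P$ of least degree in $Z$. Then some $\partial_{Z_j}P(\theta,v,\varepsilon,D;z)$ is nonzero.

Define $D_i$ and $P_i$, for $i=1,2,3$, by replacing $(\theta,v,\varepsilon)$ respectively with
$$(\theta,v,\varepsilon),\qquad(\theta+\varepsilon v,\ v+2\varepsilon b,\ \varepsilon),\qquad(\theta,\ v+\varepsilon b,\ 2\varepsilon).$$
These describe the three pairs among the classes $\theta$, $\theta+\varepsilon v$ and $\theta''=\theta+2\varepsilon v+2\varepsilon^2b$. Therefore
$$D_1+D_2-2D_3=0. \tag{6.2}$$

Embed the analytic germs in $(\tau,\varepsilon,x)$ into $E[[\varepsilon]]$. Extend each $\delta_j$ coefficientwise, and then to fractions. All three $D_i$ have constant term $s$. For analytic $f$ we may thus apply $\delta_j$ termwise to the $\varepsilon$-adically convergent series
$$f(\tau,\varepsilon,D_i)=\sum_{m,n}\partial_\varepsilon^m\partial_u^nf(\tau,0,s)\,\frac{\varepsilon^m(D_i-s)^n}{m!\,n!}.$$
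By admissibility, the result is
$$\delta_jf(\tau,\varepsilon,D_i)=\partial_uf(\tau,\varepsilon,D_i)\,\delta_jD_i. \tag{6.3}$$

From now on we suppress $\tau$ and $\varepsilon$. Applying $\delta_j$ to $P_i(D_i;z)=0$ gives
$$\partial_uP_i(D_i;z)\,\delta_jD_i+\partial_{Z_j}P_i(D_i;z)=0. \tag{6.4}$$
The three substitutions above are submersions, so the last term is nonzero for some $j$. Hence $\partial_uP_i(D_i;z)\ne0$.

### 6.3 Extension of the Likelihood Ratios

In independent variables $(u_1,u_2,u_3,Z)$, define the vector fields
$$\Xi_j=\partial_{Z_j}-\sum_{i=1}^3\frac{\partial_{Z_j}P_i(u_i;Z)}{\partial_uP_i(u_i;Z)}\,\partial_{u_i}.$$
They act on the ring generated by $Z$, the analytic germs $f(\tau,\varepsilon,u_i)$, and the functions $1/\partial_uP_i$. Let $\pi$ be the substitution $u_i=D_i$, $Z=z(x)$. By (6.3) and (6.4), $\pi\Xi_j=\delta_j\pi$ on the generators, and hence on the whole ring. Put $R=u_1+u_2-2u_3$. By (6.2),
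$$\pi(\Xi^\omega R)=0\qquad\text{for every word }\omega. \tag{6.5}$$
These identities all hold on one neighbourhood of the base point, away from the zeros of the three denominators.

Choose a point $(\tau^*,\varepsilon^*,x^*)$ in that set with $\varepsilon^*\ne0$ and $\nabla D_1\wedge\nabla D_2\ne0$. This is possible by Lemma 2.2, since the three classes range over an open subset of $\Theta^3$. By the implicit function theorem, $P_i=0$ defines analytic functions $\tilde D_i(\tau,\varepsilon,Z)$ near $(\tau^*,\varepsilon^*,z(x^*))$, with $\tilde D_i\circ z=D_i$.

The $Z$-derivatives of $\tilde D_1+\tilde D_2-2\tilde D_3$ at $Z=z(x^*)$ are values of the functions in (6.5). They all vanish, so
$$\tilde D_1+\tilde D_2-2\tilde D_3=0$$
for all $Z$ near $z(x^*)$ in $\mathbb R^r$. The $Z$-gradients of $\tilde D_1$ and $\tilde D_2$ are independent there, because those of their pullbacks are.

Fix $\theta,v,\varepsilon$ at the chosen values, and let $b$ vary near $b^*$. Apply Proposition 5.1 to $\varepsilon\tilde D_1$, $\varepsilon\tilde D_2$ and $-2\varepsilon\tilde D_3$, obtaining a link $g_b$. Put $g=g_{b^*}$.

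The function $\tilde D_1$ does not depend on $b$. So $g_b(\varepsilon\tilde D_1)$ and $g(\varepsilon\tilde D_1)$ are both algebraic, and their differentials are dependent. It follows that $g_b$ and $g$ are algebraically dependent, and $g(-2\varepsilon\tilde D_3)$ is algebraic in $Z$ for every $b$.

Now substitute $Z=z(x)$. Since $z$ is algebraically independent, $g(L_{\theta\theta''})$ is algebraic over $\mathbb R(z)$ for an open set of $\theta''$. Lemma 2.5(a) extends this to all $\theta''\in\Theta$, and the addition property extends it to all pairs. This proves Proposition 6.1. ∎

## 7. The Inverse Problem

We can now state the main result.

**Theorem 7.1.** *For a multidimensional model, the following are equivalent.*

1. *The model is locally linear with finitely many measurable features.*
2. *One finite-dimensional analytic feature map on $U$, with linearly independent components, sends every Bayes boundary between distinct densities into a hyperplane through the origin.*
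3. *For one function $g(u)$ among $u$, $e^{au}$, $\sin au$ and $\operatorname{sn}(au;q)$, the functions*
$$g\!\left(\ln\frac{p(x;\theta)}{p(x;\theta')}\right),\qquad\theta,\theta'\in\Theta,$$
*generate a field of finite transcendence degree over $\mathbb R$.*

*In particular, if $N$ measurable features support a minimum risk linear classifier for every pair of classes and every prior, then 3 holds with transcendence degree at most $N$.*

**Proof.** Assume 1 with $N$ features. By Propositions 4.1 and 6.1, any $N+1$ of the functions $g(L_\eta)$ are algebraically dependent on $U'$, and hence on $U$. This gives 3. Assume 3, and choose a transcendence basis $z$ among the $g(L_\eta)$. Theorem 3.1(a) gives 2, with monomials in $z$ as the features. Theorem 3.1(b) shows that 2 implies 1. ∎

### 7.1 Location–Scale Families

When the model is closed under dilations, condition 3 can be solved explicitly.

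**Lemma 7.2.** *Let $\psi$ be analytic on a ball centred at $0$, or on $\mathbb R^d$. If the functions $\psi(\lambda x)$, $0<\lambda<1$, generate a field of finite transcendence degree, then $\psi$ is algebraic.*

**Proof.** Adjoin the coordinates, and choose a transcendence basis $(x,z')$ of analytic functions. Lemma 2.5(a) gives a nonzero polynomial $Q$, with coefficients analytic in $\lambda\in(-1,1)$, such that $Q(\lambda;x,z'(x),\psi(\lambda x))=0$.

Replace $z'(x)$ by independent variables $Z'$, and expand at $\lambda=0$. Each Taylor coefficient is a polynomial in $(x,Z')$ that vanishes at $Z'=z'(x)$, so it is zero. The identity therefore holds for all $Z'$. Fix $\lambda\ne0$ and $Z'$ for which $Q$ remains a nonzero polynomial. ∎

The next theorem is the counterpart, for classification, of the description of location–scale exponential families [11].

**Theorem 7.3.** *Let $f$ be a positive analytic density on $\mathbb R^d$, $d\ge2$. The model $\sigma^{-d}f((x-\mu)/\sigma)$ is locally linear if and only if*
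$$f=e^{h}\qquad\text{or}\qquad f=h^\gamma,$$
*where $h$ is an analytic algebraic function, positive in the second case, and $\gamma$ is real. When this holds, polynomials in $x$ serve as the features.*

**Proof.** Put $\ell_0=\ln f$. Suppose the model were not multidimensional. Then the gradients of the functions $\ell_0(x+\mu)-\ell_0(\lambda x)$ would all be parallel. Letting $\lambda\to0$ shows that $\nabla\ell_0$ takes its values in one line, which contradicts integrability.

Suppose the model is locally linear. By Theorem 7.1 and the addition property, the functions $g(\ell_0(\lambda x)-\ell_0(\lambda'x))$ are algebraic over one field $\mathbb R(z)$ for all $\lambda,\lambda'>0$. Lemma 2.5(a) extends this to $\lambda'=0$. By the addition property and Lemma 7.2, $g(\ell_0)$ is algebraic.

An analytic algebraic function on $\mathbb R^d$ is semialgebraic [7, Chapter 8], so its zero set has finitely many components. On the other hand, $\ell_0$ is continuous and unbounded below. If $g$ were $\sin au$ or $\operatorname{sn}(au;q)$, then $\ell_0$ would take infinitely many of the isolated zeros of $g$ as values, producing infinitely many components. So $g$ is $u$ or $e^{au}$, which gives the two forms.

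The converse is Theorem 3.1 with $z=x$. ∎

If $h$ is rational, clearing denominators gives polynomial Bayes rules of bounded degree on all of $\mathbb R^d$. Normal and Student densities are the familiar instances.

In both forms $\nabla\ln f$ is algebraic. This fails for a mixture of two different normal densities, and for a product of logistic densities. Hence no finite list of measurable features, designed or learned, supports minimum risk linear classifiers throughout the location–scale family of either density.

### 7.2 All Four Laws Occur

Given a link $g$, let $h$ be the local inverse of $g-g(0)$ at $0$. On small discs about the origin in the plane, take
$$p(x;\theta)\propto\exp h(\langle\theta,x\rangle).$$
This model is multidimensional and satisfies condition 3 with the link $g$. If another link $\tilde g$ also works, Lemma 7.2 shows that $\tilde g\circ h$ is algebraic. Then $g$ and $\tilde g$ are algebraically dependent, so their groups of complex periods are commensurable. For the four kinds of link, these groups are trivial, imaginary, real, and a lattice. Thus no kind can be omitted.

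Even the quadratic kernel of [21] is exact for a model outside the first two laws. On unit discs, take
$$p(x;\theta)\propto\exp\big(\arctan\langle\theta,x\rangle\big).$$
Put $\alpha=\langle\theta,x\rangle$ and $\beta=\langle\theta',x\rangle$, and absorb the normalizing constants into $c$. Every nonconstant Bayes rule has $|c|<\pi/2$ and reads
$$(\alpha-\beta)\cos c-(1+\alpha\beta)\sin c>0.$$
This is quadratic in $x$. By the preceding argument, the model obeys the circular law and no other.

## 8. Major Findings

An exponential family is a model whose log-likelihood ratios span a vector space of finite dimension. Theorem 7.1 gives the corresponding condition for linear decision boundaries. Dimension is replaced by transcendence degree, and the ratios are first passed through one of four links. Irregular features do not enlarge the class of locally linear models, and for location–scale families polynomial kernels already reach the whole class.

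The theorem has three limits. It needs a continuum of classes, since for finitely many classes the ratios themselves can be used as features. It assumes analytic densities. Finally, its converse reproduces the Bayes rules locally and contains their boundaries globally, but a hyperplane may also cut out extra algebraic branches. We have not determined exactly which of the models in Theorem 7.1 allow the correct sign on the whole sample space.

## References

1. S. I. Agafonov. Hexagonal circular 3-webs with reducible polar curves of degree three. arXiv:2306.11707.
2. S. Amari and H. Nagaoka. *Methods of Information Geometry*. AMS, 2000.
3. J. Ax. On Schanuel's conjectures. *Ann. of Math.* 93, 1971.
4. H. Bahouri, J.-Y. Chemin and R. Danchin. *Fourier Analysis and Nonlinear Partial Differential Equations*. Springer, 2011.
5. E. Baro, J. de Vicente and M. Otero. An extension result for maps admitting an algebraic addition theorem. arXiv:1704.08514.
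6. S. Ben-David, N. Eiron and H. U. Simon. Limitations of learning via embeddings in Euclidean half spaces. *J. Mach. Learn. Res.* 3, 2002.
7. J. Bochnak, M. Coste and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.
8. P. W. Cooper. Statistical classification with quadratic forms. *Biometrika* 50, 1963.
9. G. Darmois. Sur les lois de probabilité à estimation exhaustive. *C. R. Acad. Sci. Paris* 200, 1935.
10. G. Elekes and E. Szabó. How to find groups? (And how to use them in Erdős geometry?) *Combinatorica* 32, 2012.
11. T. S. Ferguson. Location and scale parameters in exponential families of distributions. *Ann. Math. Statist.* 33, 1962.
12. J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. System Sci.* 65, 2002.
13. M. K. Fort. Points of continuity of semi-continuous functions. *Publ. Math. Debrecen* 2, 1951.
14. H. Graf and R. Sauer. Über dreifache Geradensysteme in der Ebene, welche Dreiecksnetze bilden. *Sitzungsber. Bayer. Akad. Wiss.*, 1924.
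15. L. Hörmander. Fourier integral operators I. *Acta Math.* 127, 1971.
16. A. Járai. *Regularity Properties of Functional Equations in Several Variables*. Springer, 2005.
17. A. G. Khovanskii. Rectification of circles. *Siberian Math. J.* 21, 1980.
18. B. O. Koopman. On distributions admitting a sufficient statistic. *Trans. Amer. Math. Soc.* 39, 1936.
19. J. J. Madden and C. M. Stanton. One-dimensional Nash groups. *Pacific J. Math.* 154, 1992.
20. E. J. G. Pitman. Sufficient statistics and intrinsic accuracy. *Proc. Cambridge Philos. Soc.* 32, 1936.
21. D. M. Reeves. Fundamental laws of binary classification. arXiv:2205.07589.
22. M. Ziegler. A note on generic types. arXiv:math/0608433.
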